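\documentclass[leqno,fleqn,12pt]{elsarticle}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\msep}{sep}
\newcommand{\R}{\mathbb R}
\newcommand{\calu}{\mathcal U}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\Vopt}{V^\ast}
\newcommand{\rhopt}{\rho^\ast}
\newcommand{\lopt}{\lambda^\ast}
\newcommand{\Lopt}{\Lambda^\ast}
\newcommand{\eps}{\varepsilon}

\journal{-}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for projected trace ratio problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the convergence result of Ferrandi, Hochstenbach, and
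Oliveira for trace ratio problems restricted to a search subspace. The approximate
eigenvalues are bounded by an elementary comparison of symmetric matrices, and the
sum of these bounds controls the trace ratio value. No backward perturbation or
asymptotic expansion is needed. The argument also strengthens the result: the value
and the largest approximate eigenvalues converge quadratically in the angle between
the search subspace and the solution, and the uniform separation condition,
previously a hypothesis, holds automatically.
\end{abstract}

\begin{keyword}
Trace ratio, subspace method, Rayleigh--Ritz extraction, a priori error bounds,
uniform separation condition.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Consider a symmetric matrix $A\in\R^{p\times p}$, a symmetric positive definite
matrix $B\in\R^{p\times p}$, and an integer $1\le k<p$. The trace ratio problem (TR)
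asks for a $p\times k$ matrix attaining
\begin{equation}\label{eq:tr}
\max_{W^TW=I_k}\rho(W),\qquad \rho(W):=\frac{\tr(W^T\!AW)}{\tr(W^T\!BW)}.
\end{equation}
It arises in dimensionality reduction, and is commonly solved by a Newton type
iteration; see \cite{zhang2010,ngo2012,jialai2021} for this iteration and its
convergence. For large $p$, Ferrandi, Hochstenbach, and Oliveira \cite{fho} have
proposed a Davidson type method, which maximizes the ratio over a small search
subspace. Their main theoretical result, restated here as Theorem~\ref{thm:main},
describes the extracted value, eigenvalues, and maximizer when the angle $\theta$
between the search subspace and the exact solution tends to zero.

The only proof known to us is the one in \cite[Secs.~4.1--4.2]{fho}. It adapts the
theory of Jia and Stewart \cite{jiastewart2001} and Stewart \cite{stewart2001}, which
covers arbitrary eigenspaces of nonsymmetric matrices, and it has four steps. First,
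a nonsymmetric backward perturbation of the projected matrix is constructed and
bounded. Second, the value is shown to converge, by a polar decomposition and an
asymptotic expansion of traces. Third, the Bauer--Fike theorem is applied. Fourth,
the angle to the solution is estimated in a $3\times3$ block form.

Our proof exploits that the wanted eigenvalues are the \emph{largest} ones of a
symmetric matrix. One matrix inequality then bounds each approximate eigenvalue from
below. Both the exact and the approximate wanted eigenvalues sum to zero, so adding
up the $k$ bounds leaves a bound for the error in the value. This replaces the first
three steps. The fourth is reduced to reading off some rows of a single identity.

The ingredients have classical origins. The eigenvalue bound is a trace ratio version
of an inequality of Knyazev; see \cite[Eq.~(2.10)]{knyazev2010}. The angle bound rests
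on the idea of Saad \cite[Sec.~4.3]{saad2011} and Stewart \cite{stewart2001}, as it
does in \cite{fho}; for that step we only shorten the derivation and improve a factor.
For an exterior eigenvalue of a fixed symmetric matrix, it is also well known that
interlacing keeps the unwanted Ritz values away (see, e.g., \cite[Sec.~2]{shao2026}).
None of these results is assumed below, nor is any result of \cite{fho}.

Section~\ref{sec:overview} sets up the projected problem and states the theorem. The
proof takes up Sections~\ref{sec:eig} and \ref{sec:sol}. Sections~\ref{sec:sep} and
\ref{sec:res} draw further consequences, for the separation hypothesis and for the
residual matrix, and Section~\ref{sec:concl} concludes.

We write $\lambda_i(S)$ for the $i$th largest eigenvalue of a symmetric matrix $S$,
and $S\preceq S'$ if $S'-S$ is positive semidefinite. The norm $\|\cdot\|$ is the
Euclidean or spectral norm, and $\kappa(B)=\|B\|/\lambda_p(B)$. If $W$ has orthonormal
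columns, $W_\perp$ is such that $[W\ \,W_\perp]$ is orthogonal.

\section{Overview of the projected trace ratio problem}\label{sec:overview}
We rely on three textbook facts about symmetric matrices (see, e.g.,
\cite[Sec.~4.3]{horn2013}). The first two, monotonicity and interlacing, follow from
the Courant--Fischer theorem:
\begin{equation}\label{eq:cf}
\lambda_i(S)\le\lambda_i(S')\ \text{ if } S\preceq S',\qquad
\lambda_i(W^T\!SW)\le\lambda_i(S)\ \text{ if } W^TW=I.
\end{equation}
The third is Ky Fan's principle: the maximizers of $\tr(W^T\!SW)$ subject to
$W^TW=I_k$ span invariant subspaces of $S$ belonging to its $k$ largest eigenvalues.

Let $\Vopt$ be a maximizer of \eqref{eq:tr}, with value $\rhopt$. Given a search
subspace $\calu\subset\R^p$ of dimension $j\ge k$, let $V$ be any maximizer among the
matrices with columns in $\calu$, and let $\rho$ be its value. Complete $V$ to an
orthonormal basis $U=[V\ \,Q]$ of $\calu$, and put $H=U^T\!AU$, $K=U^T\!BU$, and
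\begin{equation}\label{eq:T}
\eps=\rhopt-\rho\ge0,\qquad C=A-\rhopt B,\qquad T=H-\rho K=U^TCU+\eps K.
\end{equation}
The exact and the approximate eigenvalues are $\lopt_i=\lambda_i(C)$ and
$\lambda_i=\lambda_i(T)$, respectively.

We recall the derivation of the usual optimality conditions \cite{zhang2010,ngo2012}.
If $W^TW=I_k$, then $\tr(W^TCW)=(\rho(W)-\rhopt)\tr(W^T\!BW)\le0$, with equality for
$W=\Vopt$. In the same way, $\tr(Z^TTZ)\le0$ if $Z^TZ=I_k$, with equality for
$Z=[I_k\ \,0]^T$. Ky Fan's principle gives
\begin{equation}\label{eq:opt}
C\Vopt=\Vopt\Lopt,\qquad T=\diag(\Lambda,M),\qquad
\sum_{i=1}^k\lopt_i=\sum_{i=1}^k\lambda_i=0.
\end{equation}
Here $\Lambda=V^T(A-\rho B)V$ has the eigenvalues $\lambda_1,\dots,\lambda_k$, and
$M=Q^T(A-\rho B)Q$ has the eigenvalues $\lambda_{k+1},\dots,\lambda_j$. After an
orthogonal change of basis in the span of $\Vopt$, we may take
$\Lopt=\diag(\lopt_1,\dots,\lopt_k)$.

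The remaining quantities are the angles, the coupling, and the gap,
\[
\sin\theta=\|U_\perp^T\Vopt\|,\quad \sin(V,\Vopt)=\|V_\perp^T\Vopt\|,\quad
\eta=\|U^TCU_\perp\|,\quad \gamma=\lopt_k-\lopt_{k+1},
\]
with $0\le\theta\le\pi/2$, and the separation of two square matrices,
\[
\msep(L,N)=\min_{\|P\|=1}\|PL-NP\|.
\]
If $j=k$, then $M$ is empty and we set $\msep(\Lopt,M)=\infty$. A bound with a zero
denominator is regarded as void. In limits, $\calu$ varies while $A$, $B$, and $k$
are fixed.

The following theorem collects the convergence results of
\cite[Props.~5, 6, 8, and Cor.~7]{fho}, numbered as in the arXiv version.

\begin{theorem}[Ferrandi, Hochstenbach, and Oliveira]\label{thm:main}
Suppose that $\gamma>0$.
\begin{enumerate}
\item[\rm(i)] $\rho\to\rhopt$ as $\theta\to0$.
\item[\rm(ii)] For $\theta<\pi/2$, each of $\lopt_1,\dots,\lopt_k$ lies within
$\eps\,\|B\|+\|C\|\tan\theta$ of an eigenvalue of $T$. As $\theta\to0$, some $k$
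eigenvalues of $T$ converge to $\lopt_1,\dots,\lopt_k$.
\item[\rm(iii)] The approximate solution satisfies
\[
\sin^2(V,\Vopt)\le\sin^2\theta+
\left(\frac{\eta\sin\theta+\eps\,\|B\|\,(1+\sin\theta)}{\msep(\Lopt,M)}\right)^2.
\]
If $\msep(\Lopt,M)$ stays bounded away from zero (the uniform separation condition),
then $\sin(V,\Vopt)\to0$ as $\theta\to0$.
\end{enumerate}
\end{theorem}

\section{Analysis}\label{sec:analysis}
Theorem~\ref{thm:main} follows from Propositions~\ref{prop:eig} and \ref{prop:sol}.
Both are valid for every search subspace, and neither requires $\gamma>0$.

\subsection{A bound for the approximate eigenvalues and the trace ratio value}
\label{sec:eig}
The idea is to keep the unknown error $\eps$ in the lower bound for the eigenvalues,
where it has a favorable sign, and then to solve for it.

\begin{proposition}\label{prop:eig}
For $1\le i\le k$,
\begin{equation}\label{eq:eig}
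\eps\,\lambda_p(B)-(\lopt_i-\lopt_p)\sin^2\theta\ \le\ \lambda_i-\lopt_i\ \le\
\eps\,\|B\|,
\end{equation}
and the upper bound holds for all $i\le j$. Moreover,
\begin{equation}\label{eq:value}
0\le\rhopt-\rho\le\frac{|\lopt_p|}{\lambda_p(B)}\,\sin^2\theta.
\end{equation}
\end{proposition}
\begin{proof}
Since $T\preceq U^TCU+\eps\,\|B\|\,I$, the upper bound follows from \eqref{eq:cf}.

Let $W$ consist of the first $i$ columns of $\Vopt$, and let $d=\lopt_i-\lopt_p\ge0$.
Lowering the first $i$ eigenvalues of $C$ to $\lopt_i$, and the others to $\lopt_p$,
shows that $C\succeq\lopt_pI+d\,WW^T$. By \eqref{eq:T},
\[
T\succeq\big(\lopt_p+\eps\,\lambda_p(B)\big)\,I+d\,(U^TW)(U^TW)^T.
\]
All $i$ singular values of $U^TW$ are at least $\cos\theta$, because
$\|U^TW\bx\|^2=1-\|U_\perp^TW\bx\|^2\ge\cos^2\theta$ for unit vectors $\bx$. Hence
$\lambda_i\ge\lopt_p+\eps\,\lambda_p(B)+d\cos^2\theta$ by \eqref{eq:cf}, which is the
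lower bound in \eqref{eq:eig}.

Now average the lower bound over $i=1,\dots,k$. As both sums in \eqref{eq:opt} vanish,
what remains is $\eps\,\lambda_p(B)+\lopt_p\sin^2\theta\le0$. This proves
\eqref{eq:value}.
\end{proof}

Part (i) of Theorem~\ref{thm:main} is immediate from \eqref{eq:value}. Part (ii)
follows from \eqref{eq:eig} and \eqref{eq:value}, since
$\lopt_i-\lopt_p\le2\,\|C\|$ and $2\sin^2\theta=\sin2\theta\,\tan\theta\le\tan\theta$.
In addition, the errors are of order $\sin^2\theta$, and the converging eigenvalues
are the $k$ largest ones of $T$, in their natural order. The analysis in \cite{fho}
leaves this last point undecided. The constant in \eqref{eq:value} cannot be reduced
in general, for any $k$.

\begin{example}\rm
Let $p=2k$, $B=I$, and $A=\diag(D,-aI_k)$, where $D$ is diagonal with $\tr(D)=0$ and
$\lambda_k(D)>-a$. Take $U=[\cos\theta\,I_k\ \ \sin\theta\,I_k]^T$. Then $\rhopt=0$,
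$\rho=-a\sin^2\theta$, and $T=\cos^2\theta\,D$. The upper bound in \eqref{eq:value}
and all lower bounds in \eqref{eq:eig} are attained.
\end{example}

\subsection{A bound for the approximate maximizer}\label{sec:sol}
We turn to part (iii), which we obtain without the factor $1+\sin\theta$.

\begin{proposition}\label{prop:sol}
The approximate solution satisfies
\begin{equation}\label{eq:sol}
\sin^2(V,\Vopt)\le\sin^2\theta+
\left(\frac{\eta\sin\theta+\eps\,\|B\|}{\msep(\Lopt,M)}\right)^2.
\end{equation}
\end{proposition}
\begin{proof}
Put $E=U^T\Vopt$, $F=U_\perp^T\Vopt$, and $X=Q^T\Vopt$. Multiplying
$\Vopt\Lopt=C\,(UE+U_\perp F)$ by $U^T$ and using \eqref{eq:T} gives
\begin{equation}\label{eq:identity}
E\Lopt-TE=U^TCU_\perp F-\eps KE.
\end{equation}
Since $T=\diag(\Lambda,M)$, the last $j-k$ rows of the left-hand side are
$X\Lopt-MX$. Therefore
\begin{equation}\label{eq:X}
\|X\Lopt-MX\|\le\eta\sin\theta+\eps\,\|B\|,
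\end{equation}
and division by $\msep(\Lopt,M)$ gives a bound for $\|X\|$. Finally,
$V_\perp=[Q\ \,U_\perp]$ yields
$\sin^2(V,\Vopt)=\|X^TX+F^TF\|\le\|X\|^2+\sin^2\theta$.
\end{proof}

The numerator in \eqref{eq:sol} tends to zero with $\theta$, by \eqref{eq:value} and
$\eta\le\|C\|$. This gives part (iii), and completes the proof of
Theorem~\ref{thm:main}.

The backward perturbation of \cite[Prop.~5]{fho} has not been needed. If desired, it
can be recovered from \eqref{eq:identity}. For $\theta<\pi/2$, let
$E^+=(E^TE)^{-1}E^T$ and $G=(U^TCU_\perp F-\eps KE)\,E^+$. Then $(T+G)E=E\Lopt$, and
$\|G\|\le\eta\tan\theta+\eps\,\|B\|$, because $\|E^+\|\le1/\cos\theta$ and
$\|EE^+\|=1$.

\subsection{A bound without the uniform separation condition}\label{sec:sep}
For symmetric $L$ and $N$, with $L$ of order $k$, there is a classical estimate (cf.\
Davis and Kahan \cite{davis1970}):
\begin{equation}\label{eq:sep}
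\msep(L,N)\ge\lambda_k(L)-\lambda_1(N).
\end{equation}
Indeed, if $\|P\|=1$, there are unit vectors with $P\bv=\bu$ and $P^T\bu=\bv$, and
then $\bu^T(PL-NP)\,\bv=\bv^TL\bv-\bu^TN\bu$. Together with
Proposition~\ref{prop:eig}, this removes the extra hypothesis from
Theorem~\ref{thm:main}(iii). Set $\mu=\kappa(B)\,|\lopt_p|$, so that \eqref{eq:value}
reads $\eps\,\|B\|\le\mu\sin^2\theta$.

\begin{corollary}\label{cor:sep}
Suppose that $\gamma>0$. For every search subspace,
$\msep(\Lopt,M)\ge\gamma-\mu\sin^2\theta$ and
\begin{equation}\label{eq:quasi}
\sin^2(V,\Vopt)\le
\bigg(1+\frac{(\eta+2\mu\sin\theta)^2}{\gamma^2}\bigg)\sin^2\theta.
\end{equation}
\end{corollary}
\begin{proof}
The case $j=k$ is trivial. For $j>k$, \eqref{eq:sep} and the upper bound in
\eqref{eq:eig} with $i=k+1$ give
$\msep(\Lopt,M)\ge\lopt_k-\lambda_{k+1}\ge\gamma-\eps\,\|B\|$, and thus the first
claim. From \eqref{eq:X} and $\|X\|\le1$ we then get
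\[
\gamma\,\|X\|\le\eta\sin\theta+2\eps\,\|B\|\le(\eta+2\mu\sin\theta)\sin\theta.
\]
It remains to insert this in $\sin^2(V,\Vopt)\le\|X\|^2+\sin^2\theta$.
\end{proof}

No matrix with $k$ orthonormal columns in $\calu$ makes an angle smaller than $\theta$
with $\Vopt$. By \eqref{eq:quasi}, the extraction is therefore optimal up to a factor
that depends only on $A$, $B$, and $k$.

\subsection{A bound in terms of the residual matrix}\label{sec:res}
The method of \cite{fho} stops when the residual $R=(A-\rho B)V-V\Lambda$ is small.
With $M^\ast=(\Vopt_\perp)^TC\Vopt_\perp$ and $Y=(\Vopt_\perp)^TV$, we have
$M^\ast Y-Y\Lambda=(\Vopt_\perp)^T(R-\eps BV)$. As $V$ and $\Vopt$ have the same
number of columns, $\|Y\|=\sin(V,\Vopt)$, and so
\begin{equation}\label{eq:res}
\msep(\Lambda,M^\ast)\,\sin(V,\Vopt)\le\|R\|+\eps\,\|(\Vopt_\perp)^TBV\|
\le\|R\|+\eps\,\|B\|.
\end{equation}
This bound and its derivation are those of \cite[Prop.~9]{fho}. The authors of
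\cite{fho} expect $\eps$ to be of order $\|R\|^2$ in typical cases.
Proposition~\ref{prop:eig} confirms this in an explicit neighborhood of the solution.

\begin{corollary}\label{cor:res}
If $\gamma>0$ and $4\mu\sin(V,\Vopt)\le\gamma$, then
\[
\sin(V,\Vopt)\le\frac{2\,\|R\|}{\gamma},\qquad
\rhopt-\rho\le\frac{4\,|\lopt_p|}{\gamma^2\,\lambda_p(B)}\,\|R\|^2.
\]
\end{corollary}
\begin{proof}
Let $s=\sin(V,\Vopt)$. Apply Proposition~\ref{prop:eig} with the span of $V$ as the
search subspace; this leaves $\rho$ and $\Lambda$ unchanged and replaces $\sin\theta$
by $s$. We find $\eps\,\|B\|\le\mu s^2$. Since $\lopt_k\le0$ by \eqref{eq:opt}, we
have $\lopt_k-\lopt_p\le\mu$, and hence also $\lambda_k\ge\lopt_k-\mu s^2$. Now
\eqref{eq:sep} gives $\msep(\Lambda,M^\ast)\ge\gamma-\mu s^2$, and \eqref{eq:res}
implies
\[
\gamma s\le\|R\|+2\mu s^2\le\|R\|+\tfrac12\gamma s.
\]
This is the first bound. The second follows from $\eps\,\|B\|\le\mu s^2$.
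\end{proof}

Some closeness assumption is necessary. If $B=I$ and $\calu$ is a $k$-dimensional
invariant subspace of $A$ other than the dominant one, then $R=0$ although
$\rho<\rhopt$.

\section{Conclusions}\label{sec:concl}
We have derived the convergence theorem of \cite{fho} from one matrix comparison,
averaged over the wanted eigenvalues, and one identity. The same two steps show that
the trace ratio value and the $k$ largest approximate eigenvalues have errors of order
$\sin^2\theta$. If the exact problem has a positive gap, the approximate maximizer has
an error of order $\sin\theta$, with no assumption on the spectrum of the projected
problem.

As in \cite{fho}, the results concern the extraction phase, with the projected problem
solved exactly. They apply to any way of building the search subspaces, and do not
address whether a particular expansion or restart strategy drives $\theta$ to zero.

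\end{document}
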